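\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\AD}{\mathcal{AD}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\tuples}{{\sf tuples}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}{\par\noindent{\sc Proof.}}{\hfill$\Box$\par\medskip}

\title{A Short Proof of the Limit Interpretation Theorem for Tables with Nulls and Functional Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the theorem on which Laurent and Spyratos base consistent query answering without repairs. Given a finite table with nulls and a set of functional dependencies, they repeatedly expand the inverted file of the table. Their theorem says that this process has a limit, that the limit does not depend on the order of the expansions and satisfies the inclusion constraint expressing the dependencies, and that a set of constants is true in the limit exactly when it is true in all interpretations satisfying that constraint.

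\noindent Our contributions are: (a) a proof of the whole theorem from one short induction, with no analysis of how two expansions interact; (b) an explicit formula for the limit, obtained in the same proof; and (c) as applications, a short correctness proof for the m-Chase algorithm and characterizations of the four types of consistent answer, which can be tested in polynomial time when the attributes, the dependencies and the query are fixed.
\end{abstract}

\section{Introduction}\label{sec:intro}
A table assembled from several sources often has missing values and often violates its functional dependencies. Extracting reliable answers from inconsistent data is the problem of consistent query answering, which is usually approached through repairs \cite{ABC99}. Laurent and Spyratos \cite{LS23} approach it through partition semantics \cite{CKS86,Spyratos87}. Each constant denotes a set of identifiers, and a tuple denotes the intersection of the sets of its constants. In a {\em model}, every stored tuple denotes a nonempty set, and for every dependency $X\to A$, the set of an $X$-value is included in the set of each $A$-value that it meets.

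As an example, take the dependencies $Course\to Room$ and $Room\to Site$, and the table $T=\{cr,\ rs,\ cs'\}$, whose tuples have identifiers $1$, $2$ and $3$. Listing the tuples in which each constant occurs gives the first line below.
\begin{center}
\begin{tabular}{l|cccc}
 & $c$ & $r$ & $s$ & $s'$\\ \hline
$I^0$ & $\{1,3\}$ & $\{1,2\}$ & $\{2\}$ & $\{3\}$\\
$I^*$ & $\{1,3\}$ & $\{1,2,3\}$ & $\{1,2,3\}$ & $\{1,2,3\}$
\end{tabular}
\end{center}
This line is not a model, since the set of $c$ meets that of $r$ without being included in it. An {\em expansion} adds the former set to the latter. Two further expansions, for $rs$ and $rs'$, lead to the model $I^*$ on the second line, where the overlap between $s$ and $s'$ reveals an inconsistency.

Theorem~1 of \cite{LS23} states that, for every table, expansions lead to the same model $I^*$ in whatever order they are applied, and that the overlaps present in $I^*$ are those present in all models. It is what makes true tuples, inconsistent tuples and consistent answers well defined. The proof in \cite{LS23} has two separate parts. An appendix shows by case analysis that any two expansions can be reconciled, and an induction deals with overlaps.

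Our proof starts from the question of what the presence of an identifier in a set of $I^*$ means. In the example, $3$ ends up in $I^*(s)$. Correspondingly, every model $J$ satisfies $J(c)\subseteq J(r)\subseteq J(s)$, so the set denoted by tuple $3$ is included in $J(s)$. We show that in general, for a stored tuple $t$ and a constant $a$,
\[
id(t)\in I^*(a)\quad\Longleftrightarrow\quad J(t)\subseteq J(a)\ \text{ for every model } J.
\]
The right-hand side does not mention expansions, so their order is irrelevant. Moreover $J(t)$ is never empty, so constants that share an identifier in $I^*$ overlap in every model. This paper makes the following contributions.
\begin{enumerate}
\item We prove Theorem~1 of \cite{LS23} together with the equivalence above, from the definitions alone, for every finite table and every set of functional dependencies.
\item We deduce the correctness of the m-Chase algorithm of \cite{LS23} without a further induction on expansions.
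\item We characterize the four types of consistent answer of \cite{LS23} in terms of the output of that algorithm. This gives polynomial time for fixed attributes, dependencies and query. We do not reprove the sharper running time estimates stated in \cite{LS23}.
\end{enumerate}
Section~\ref{sec:semantics} gives the definitions and, in Section~\ref{sec:limit}, the entire proof of the theorem. Section~\ref{sec:cqa} recalls the consistent answers, and Section~\ref{sec:comp} contains the two applications. Section~\ref{sec:related} compares our proof with earlier work and says where its ideas come from, and Section~\ref{sec:conclusion} concludes.

\section{The Semantics of Tables}\label{sec:semantics}
The definitions in this section are those of \cite{LS23}. Our only change of notation is to write tuples as sets of constants.

\subsection{Terminology and Notation}
Let $U$ be a finite set of attributes with pairwise disjoint domains, whose elements are called {\em constants}. A {\em tuple} $t$ is a nonempty set of constants with at most one constant per attribute. The attributes represented in $t$ form its {\em schema} $sch(t)$, and $t.X$ is the restriction of $t$ to $X\subseteq sch(t)$. Sub-tuples are thus sub-sets. Juxtaposition denotes union, so that $xa$ stands for $x\cup\{a\}$.

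A {\em table} $T$ is a finite set of tuples, whose schemas may differ. We write $adom(A)$ for the set of $A$-values occurring in $T$, and $\AD$ for the set of all constants occurring in $T$. The set of tuples included in $\AD$ is denoted by $\TT$, and the set of those with schema $X$ by $\TT(X)$. The tuples $t$ of $\TT$ carry distinct identifiers $id(t)$, which form a finite set $TID$.

Throughout, we fix a table $T$ and a set $FD$ of functional dependencies. As usual, these are written in the form $X\to A$, with $X\subseteq U$ nonempty and $A\in U\setminus X$.

\subsection{Partition Semantics for Tuples and Functional Dependencies}
\begin{definition}\label{def:model}
Let $I$ assign a sub-set $I(a)$ of $TID$ to every $a$ in $\AD$, and put $I(S)=\bigcap_{a\in S}I(a)$ for every nonempty $S\subseteq\AD$. Then $I$ is an {\em interpretation} of $T$ if $I(t)\ne\emptyset$ for every $t$ in $T$. We call an interpretation a {\em model} if it satisfies the following.
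\begin{itemize}
\item[] {\bf Inclusion constraint (IC):} For all $X\to A$ in $FD$, $x$ in $\TT(X)$ and $a$ in $adom(A)$, if $I(xa)\ne\emptyset$ then $I(x)\subseteq I(a)$.
\end{itemize}
We write $I\preceq I'$ when $I(a)\subseteq I'(a)$ for every $a$ in $\AD$.\hfill$\Box$
\end{definition}
An expansion removes one violation of IC by enlarging one set.
\begin{definition}\label{def:exp}
Suppose that $I$ violates IC for $X\to A$, $x$ and $a$, that is, $I(xa)\ne\emptyset$ and $I(x)\not\subseteq I(a)$. The {\em expansion} $Exp(I,xa)$ maps $a$ to $I(a)\cup I(x)$ and agrees with $I$ on all other constants.\hfill$\Box$
\end{definition}

\subsection{The True and the Inconsistent Tuples}\label{sec:limit}
Consider any sequence $(I^j)_{j\ge0}$ built as follows.
\begin{itemize}
\item $I^0$ is the {\em basic interpretation}, given by $I^0(a)=\{id(t)\mid t\in T,\ a\in t\}$. In particular, $id(t)\in I^0(t)$ for every $t$ in $T$.
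\item If $I^j$ violates IC, then $I^{j+1}$ is any expansion of $I^j$. Otherwise $I^{j+1}=I^j$.
\end{itemize}

\begin{lemma}\label{lemma:inv}
Let $J$ be a model. For every $j\ge0$ and every nonempty $S\subseteq\AD$, each element of $I^j(S)$ is the identifier of a tuple $t$ of $T$ such that $J(t)\subseteq J(S)$.
\end{lemma}
\begin{pf}
We use induction on $j$. For each $j$ it is enough to treat single constants, because $I^j(S)$ and $J(S)$ are intersections over $S$ and an identifier determines its tuple. An element of $I^0(a)$ identifies a tuple $t$ of $T$ containing $a$, and then $J(t)\subseteq J(a)$.

Now let $I^{j+1}=Exp(I^j,xa)$. As $I^j(xa)\ne\emptyset$, the induction hypothesis gives $u$ in $T$ with $\emptyset\ne J(u)\subseteq J(xa)$. Hence $J(x)\subseteq J(a)$ by IC. The expansion only adds the elements of $I^j(x)$ to the set of $a$. By the induction hypothesis, each of them identifies a tuple $t$ of $T$ with $J(t)\subseteq J(x)\subseteq J(a)$.
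\end{pf}

\noindent The following is Theorem~1 of \cite{LS23}, with formula~(\ref{eq:limit}) added.

\begin{theorem}\label{th:main}
For every finite table $T$ and every set $FD$, the sequence $(I^j)_{j\ge0}$ increases with respect to $\preceq$ and reaches a limit $I^*$ after finitely many steps. For every nonempty $S\subseteq\AD$,
\begin{equation}\label{eq:limit}
I^*(S)=\{id(t)\mid t\in T\text{ and }J(t)\subseteq J(S)\text{ for every model }J\}.
\end{equation}
Moreover:
\begin{enumerate}
\item $I^*$ is the same for every order of the expansions (the Church-Rosser property).
\item $I^*$ is a model, that is, an interpretation of $T$ satisfying IC.
\item A nonempty $S\subseteq\AD$ has $I^*(S)\ne\emptyset$ if and only if $J(S)\ne\emptyset$ for every model $J$.
\end{enumerate}
\end{theorem}
\begin{pf}
Each expansion strictly enlarges one of finitely many sub-sets of the finite set $TID$. The sequence therefore increases and becomes constant, which happens only when IC holds. Since $id(t)\in I^0(t)\subseteq I^*(t)$ for every $t$ in $T$, the limit is a model. This is item~2.

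In (\ref{eq:limit}), the inclusion $\subseteq$ is Lemma~\ref{lemma:inv}. For the inclusion $\supseteq$, take $J=I^*$, which gives $id(t)\in I^*(t)\subseteq I^*(S)$.

Item~1 holds because the right-hand side of (\ref{eq:limit}) does not refer to the sequence. For item~3, if $I^*(S)\ne\emptyset$, then (\ref{eq:limit}) gives $t$ in $T$ with $\emptyset\ne J(t)\subseteq J(S)$ for every model $J$. The converse holds because $I^*$ is a model.
\end{pf}

\noindent Following \cite{LS23}, a tuple $q$ of $\TT$ is {\em true} if $I^*(q)\ne\emptyset$. It is {\em inconsistent} if $I^*(qa')\ne\emptyset$ for some $A$ in $sch(q)$ and some $a'\ne q.A$ in $adom(A)$, and {\em consistent} otherwise. By item~3, applied to $S=q$ and to $S=qa'$, both notions are determined by the models alone.

\section{Consistent Query Answering}\label{sec:cqa}
We now recall the queries and answers of \cite[Definition~6]{LS23}. Let $Q$ be the query
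\begin{center}
{\tt select} $X$ {\tt from} $T$ {\tt where} $\Gamma$,
\end{center}
where $\Gamma$ is a Boolean combination of comparisons. Let $G$ be the set of attributes occurring in $\Gamma$, and let $Sat$ be the set of tuples of $\TT(G)$ that satisfy $\Gamma$. We call a {\em witness} for $x\in\TT(X)$ any true tuple $q\supseteq x$ such that $G\subseteq sch(q)$ and $q.G\in Sat$. When there is no {\tt where} clause, $G$ is empty and all requirements involving $Sat$ are dropped.

\begin{definition}\label{def:answers}
Each of the four answers to $Q$ consists of the true and consistent tuples $x$ of $\TT(X)$ that have a witness $q$ of the indicated kind.
\begin{enumerate}
\item {\em Weakly consistent answer:} $q$ is arbitrary.
\item {\em Consistent answer:} $I^*(q\cup s)=\emptyset$ for every $s$ in $\TT(G)\setminus Sat$.
\item {\em Strongly consistent answer:} $q$ is consistent.
\item {\em Max-strongly consistent answer:} $q$ is consistent and is maximal among true tuples.\hfill$\Box$
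\end{enumerate}
\end{definition}

\section{Computational Issues}\label{sec:comp}
This section applies Theorem~\ref{th:main} to the computation of true tuples, inconsistent tuples and answers.

\subsection{The Tabular Representation of $I^*$}
A {\em multi-valued tuple}, or m-tuple, is here any nonempty sub-set $\sigma$ of $\AD$. We write $\sigma(X)$ for the set of its constants whose attribute is in $X$, and $sch(\sigma)$ for the set of attributes $A$ with $\sigma(A)\ne\emptyset$. The tuples $q\subseteq\sigma$ with $sch(q)=sch(\sigma)$ form the set $\tuples(\sigma)$.

The m-Chase algorithm of \cite{LS23} starts with $\Sigma=T$ and with a flag $fail$ set to false. It repeats the following step, in any order, for as long as possible, and returns the final set $\Sigma^*$.
\begin{itemize}
\item[] {\bf Step:} Choose $X\to A$ in $FD$ and $\sigma,\sigma'$ in $\Sigma$ that contain a common tuple $x$ of $\TT(X)$ and have $\sigma(A)\ne\sigma'(A)$. If $\sigma(A)$ and $\sigma'(A)$ are both nonempty, set $fail$ to true. Replace $\sigma$ and $\sigma'$ by $\sigma\cup\sigma'(A)$ and $\sigma'\cup\sigma(A)$, keeping only the larger if one contains the other.
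\end{itemize}
A step never increases $|\Sigma|$, and each m-tuple present before a step is contained in one present after it. The next lemma recovers Lemma~4 of \cite{LS23}.

\begin{lemma}\label{lemma:chase}
Every run of the m-Chase has the following properties.
\begin{enumerate}
\item It stops after at most $|T|\cdot|\AD|$ steps.
\item A nonempty $S\subseteq\AD$ has $I^*(S)\ne\emptyset$ if and only if $S\subseteq\sigma$ for some $\sigma$ in $\Sigma^*$.
\item An inconsistent tuple exists if and only if $fail$ ends up true.
\item $I^*(q)=I^*(\sigma)$ for every $\sigma$ in $\Sigma^*$ and every $q$ in $\tuples(\sigma)$.
\end{enumerate}
\end{lemma}
\begin{pf}
{\bf 1.} The sum of $1+|\AD\setminus\sigma|$ over all $\sigma$ in $\Sigma$ is initially at most $|T|\cdot|\AD|$, and every step decreases it.

\smallskip\noindent{\bf 2.} For the `if' part, we check that $I^*(\sigma)\ne\emptyset$ for every m-tuple $\sigma$ of the run. This holds for the tuples of $T$. In a step, each $a$ in $\sigma'(A)$ has $I^*(xa)\supseteq I^*(\sigma')\ne\emptyset$, so IC gives $I^*(\sigma)\subseteq I^*(x)\subseteq I^*(a)$. Hence $I^*(\sigma\cup\sigma'(A))=I^*(\sigma)\ne\emptyset$, and symmetrically for the other new m-tuple.

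For the `only if' part, label the at most $|T|$ members of $\Sigma^*$ by distinct elements of $TID$, and let $J(a)$ be the set of labels of those containing $a$. Each tuple of $T$ is contained in a member of $\Sigma^*$, so $J$ is an interpretation. It satisfies IC: if $xa\subseteq\sigma$ and $x\subseteq\sigma'$, then $a\in\sigma'$ because no step applies. By Theorem~\ref{th:main}(3), $I^*(S)\ne\emptyset$ implies $J(S)\ne\emptyset$, which says that some member of $\Sigma^*$ contains $S$.

\smallskip\noindent{\bf 3.} By item~2, an inconsistent tuple exists exactly when some member of $\Sigma^*$ has two values of one attribute. A step that sets $fail$ produces such a pair of values, and the pair persists. If no step sets $fail$, then every step copies a component into an empty one, so no component ever has two values.

\smallskip\noindent{\bf 4.} It is enough to show that $I^*(q)\subseteq I^*(a)$ for every $a$ in $\sigma\setminus q$. Let $A$ be the attribute of $a$. As $\sigma(A)$ contains both $a$ and $q.A$, this component was enlarged by a step for some $X\to A$. Thus $X\subseteq sch(\sigma)=sch(q)$. For $x=q.X$ we have $xa\subseteq\sigma$, so $I^*(xa)\ne\emptyset$ by item~2, and IC gives $I^*(q)\subseteq I^*(x)\subseteq I^*(a)$.
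\end{pf}

\subsection{Computing Consistent Answers}
Let $M$ be the set of members of $\Sigma^*$ that are maximal under inclusion. Lemma~\ref{lemma:chase}(2) remains valid with $M$ in place of $\Sigma^*$, and we use it in this form. We record two facts.
\begin{itemize}
\item[{\sf F1}] A tuple $q$ is true if and only if some member of $M$ contains it. It is consistent if and only if $\sigma(sch(q))=q$ for every $\sigma$ in $M$ containing it.
\item[{\sf F2}] If $\sigma\in M$ and $q\in\tuples(\sigma)$, then $\sigma$ is the only member of $M$ containing $q$.
\end{itemize}
Fact {\sf F1} is Lemma~\ref{lemma:chase}(2) applied to the definitions. For {\sf F2}, let $q\subseteq\sigma'\in M$. By Lemma~\ref{lemma:chase}(4), $\emptyset\ne I^*(\sigma')\subseteq I^*(q)=I^*(\sigma)$. Hence some member of $M$ contains $\sigma\cup\sigma'$, and maximality gives $\sigma=\sigma'$.

\begin{proposition}\label{prop:answers}
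Let $x$ be a true and consistent tuple of $\TT(X)$. For $i=1,\ldots,4$, the tuple $x$ belongs to the $i$-th answer of Definition~\ref{def:answers} if and only if some $\sigma$ in $M$ with $x\subseteq\sigma$ and $G\subseteq sch(\sigma)$ satisfies the $i$-th condition below.
\begin{enumerate}
\item $\tuples(\sigma(G))\cap Sat\ne\emptyset$.
\item $\tuples(\sigma(G))\subseteq Sat$.
\item $\sigma(G)\in Sat$, and $\sigma(Y)$ is a consistent tuple for some $Y$ with $XG\subseteq Y\subseteq sch(\sigma)$.
\item $\sigma(G)\in Sat$, and $\sigma$ is a tuple.
\end{enumerate}
\end{proposition}
\begin{pf}
Let $q$ be a witness of the $i$-th kind, and choose $\sigma$ in $M$ containing $q$. For $i=1$, the tuple $q.G$ is in the intersection. For $i=2$, each $s$ in $\tuples(\sigma(G))$ has $q\cup s\subseteq\sigma$, so $I^*(q\cup s)\ne\emptyset$ and $s\in Sat$. For $i=3$ and $i=4$, {\sf F1} gives $\sigma(Y)=q$ with $Y=sch(q)$, and so $\sigma(G)=q.G\in Sat$. For $i=4$, the maximality of $q$ also forces $Y=sch(\sigma)$, so that $\sigma=q$.

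Conversely, let $\sigma$ satisfy the $i$-th condition. By {\sf F1}, $\sigma(X)=x$, so all members of $\tuples(\sigma)$ are true and contain $x$. For $i=1$, choose one whose restriction to $G$ is in $Sat$. For $i=2$, choose any one, say $q$. If $s\in\TT(G)$ and $I^*(q\cup s)\ne\emptyset$, then $q\cup s$ lies in a member of $M$, which is $\sigma$ by {\sf F2}, and so $s\in Sat$. For $i=3$, take $q=\sigma(Y)$. For $i=4$, take $q=\sigma$. It lies in no other member of $M$, so by {\sf F1} it is consistent and maximal among true tuples.
\end{pf}

\noindent A step of the m-Chase can be found by examining at most $|T|^2\cdot|FD|$ choices. By Lemma~\ref{lemma:chase}(1), $M$ is therefore computed in polynomial time. It has at most $|T|$ members, each with at most $|T|^{|U|}$ tuples and at most $2^{|U|}$ restrictions. For fixed $U$, $FD$ and $Q$, with comparisons of constants at unit cost, {\sf F1} and Proposition~\ref{prop:answers} thus yield the four answers in time polynomial in $|T|$.

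\section{Related Work}\label{sec:related}
Partition semantics comes from \cite{CKS86,Spyratos87}, and a construction similar to that of $I^*$ was used for consistent tables in \cite{SL87}. The only earlier proof of all of items 1--3 of Theorem~\ref{th:main} that we know is the one in \cite{LS23}. The later work \cite{LS25} on star schemas quotes the properties of the m-Chase that it needs.

\subsection{Comparison with the Proof in \cite{LS23}}
In \cite{LS23}, item~1 occupies Appendix~A. For two expansions, on $xa$ and $yb$, four nontrivial cases are distinguished, according to whether $a=b$, whether $a$ occurs in $y$ and whether $b$ occurs in $x$. In the hardest case, two sequences of three expansions are computed symbolically and found to agree. Item~3 is then proved by a separate induction, which rests on a lemma about the basic interpretation. That induction records only that $J(S)$ is nonempty. Lemma~\ref{lemma:inv} also records which stored tuple makes $J(S)$ nonempty. This extra information determines $I^*$, so the appendix is no longer needed.

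Appendix~A of \cite{LS23} is phrased for an arbitrary starting interpretation. The theorem does not require this, but it too needs no case analysis. If $J$ is a model, $I\preceq J$ and $I(xa)\ne\emptyset$, then $I(x)\subseteq J(x)\subseteq J(a)$, so expanding $I$ keeps it below $J$. Two limits reached from the same interpretation are therefore each below the other.

For the m-Chase, Appendix~B of \cite{LS23} runs another induction on expansions. In Lemma~\ref{lemma:chase}(2) this is replaced by the observation that $\Sigma^*$ is itself a model.

Proposition~\ref{prop:answers} departs from Proposition~5 of \cite{LS23} in two respects.
\begin{itemize}
\item That proposition assumes that no member of $\Sigma^*$ contains another. We pass to $M$ instead, since this property is not inherited from $T$. For $T=\{ab,bc,ac\}$ and $FD=\{B\to C\}$, the output is $\{abc,ac\}$.
\item Its test for strongly consistent answers looks only at the attributes $XG$, whereas the definition allows a witness with a larger schema. Take the example of \cite{LS23} with $T=\{abcd,abcd',abc',ab'c'\}$, $FD=\{C\to B,\ C\to D\}$ and the query {\tt select} $A$ {\tt from} $T$ {\tt where} $B=b$. The test rejects $a$ because $ab$ is inconsistent, yet $abc$ is a consistent witness for $a$. Our condition~3 follows the definition. If witnesses are meant to have schema exactly $XG$, one takes $Y=XG$.
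\end{itemize}
Neither point affects Theorem~\ref{th:main}.

\subsection{Comparison with the Approach in \cite{LS22}}
The sequence $(I^j)$ already appears in \cite{LS22}. Lemma~1 of that paper states that it has a unique limit satisfying the dependencies, together with a form of item~3 for the intersection of two sets. According to \cite[Section~5.3]{LS23}, uniqueness is not proved there.

The same paper defines the {\em closure} $t^+$ of a tuple $t$ as the set of constants $a$ such that $J(t)\subseteq J(a)$ in every model $J$. It uses closures to define inconsistency and computes them by a separate algorithm. This notion is the closest antecedent of our proof: formula~(\ref{eq:limit}) says that, for $t$ in $T$, the constants whose set in $I^*$ contains $id(t)$ are exactly those of $t^+$. Our contribution is to prove this identity directly and to derive the theorem from it.

\subsection{Comparison with Classical Chase Arguments}
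Showing that a forward-chaining process has a unique result by describing that result semantically is a classical idea. It underlies the least model semantics of Horn clauses \cite{vEK76}, and the Church-Rosser property of the ordinary chase goes back to \cite{MMS79}. Lemma~\ref{lemma:inv} is in the spirit of the fact that a chase step preserves homomorphisms into models \cite{FKMP05}. Following these patterns literally, one would obtain item~1 from a least model argument and item~3 by mapping identifiers into an arbitrary model. Formula~(\ref{eq:limit}) gives both at once, with no translation into clauses and no auxiliary map. No result of these papers is used in our proofs.

\section{Concluding Remarks and Future Work}\label{sec:conclusion}
We have shown that the limit interpretation of a finite table records exactly the inclusions of stored tuples in constants that hold in all models. Theorem~1 of \cite{LS23} follows at once from this description, and the correctness of the m-Chase follows from the theorem in a few lines.

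Each identifier added by an expansion is justified, in the proof of Lemma~\ref{lemma:inv}, by two stored tuples $t$ and $u$. A natural next step is to record these pairs during the computation and to study whether they provide the explanations of answers that are proposed as future work in \cite{LS23}.

\end{document}
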